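# On the Limits of Query Selection Measures in Version Space Search with Incomplete Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

A query selection measure (QSM) rates a query by the way it partitions the remaining hypotheses. We determine how good any such measure can be when hypotheses need not predict an answer to every query. Let $n$ be the number of hypotheses and OPT the least possible expected number of queries. If only discriminating queries may be selected, as is customary, every QSM needs $\Omega(n)$ queries on an instance with $\mathrm{OPT}\le 7$. If all queries may be selected, the best possible guarantee is $\Theta(\sqrt{n\cdot\mathrm{OPT}})$, and a random choice among three existing measures attains it. The lower bounds are unconditional and also cover measures that use randomness and memory. Finally, for query synthesis, we determine up to polylogarithmic factors how many oracle queries can be saved by generating more queries than are asked.

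## 1 INTRODUCTION

In Active Learning (AL), a learner narrows down a set of competing hypotheses by putting queries to an oracle. In applications such as model-based diagnosis [5] and ontology debugging [15], hypotheses are *incomplete*. A query then splits them into three sets: those predicting "yes", those predicting "no", and those predicting nothing. The next query is usually picked from the region of uncertainty [3] by a *query selection measure (QSM)*, which looks at this partition and at the probabilities of the hypotheses.

Rodler [13] compares a range of QSMs in this setting. He orders them by their compliance with a discrimination preference order (DPO), constructs improved measures, and proposes a synthesis method that aims to generate one query per oracle call. Later experiments found no measure that is always best [14]. This leaves open how much any further improvement of the measures could achieve.

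For complete, pairwise distinguishable hypotheses, the question is well understood. The greedy splitting rule is analyzed in [4, 9, 10], with lower bounds specific to that rule. A partition-based score of Navidi, Kambadur and Nagarajan [11] is within a factor $O(\log n)$ of optimal for every prior. No polynomial-time method does asymptotically better unless P = NP [2].

Incomplete hypotheses are studied by Jia, Navidi, Nagarajan and Ravi [8] as decision trees with noisy outcomes. For the stopping rule used below, they obtain the ratio $O(d+\min\{c,r\}+\log n)$. Here $c$ and $r$ bound the number of missing predictions per query and per hypothesis, and $d$ bounds the number of hypotheses indistinguishable from a given one. This ratio can be linear in $n$. We know of no earlier lower bound beyond $\log n$ that applies to all QSMs.

**Contributions.** We **(1)** show that within the region of uncertainty no QSM improves on arbitrary selection by more than a constant factor in the worst case, **(2)** prove a lower bound of $\Omega(\sqrt{n\cdot\mathrm{OPT}})$ for QSMs that may leave this region, **(3)** match this bound by mixing three measures from [13], and **(4)** establish a nearly tight trade-off between generated and asked queries. Tab. 1 collects the results.

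*Table 1: Best possible guarantees over instances with $n$ hypotheses and $\mathrm{OPT}\le k$, for $k$ between an absolute constant and $n$.*

| Learner | Asked queries | Reference |
|---|---|---|
| any QSM, discriminating queries only | $\Theta(n)$ | Prop. 1 |
| any QSM, all queries | $\Theta(\sqrt{nk})$ | Props. 2 and 5 |
| about $G$ generated queries, $\sqrt{nk}\le G\le n/\log n$ | $nk/G$, up to polylogarithmic factors | Props. 2 and 6 |

## 2 PRELIMINARIES

An *instance* consists of a set $\mathcal H$ of $n\ge2$ hypotheses, a positive prior $p$ on $\mathcal H$, and a finite query space $\mathcal U$. Each query $Q$ has a partition $\langle \mathcal H_Q^+,\mathcal H_Q^-,\mathcal H_Q^0\rangle$ of $\mathcal H$. We write $[A\mid B]$ for a query with $\mathcal H_Q^+=A$ and $\mathcal H_Q^-=B$, omitting braces around singletons. Throughout, $\log$ has base 2.

We use the probability model of [5, 8, 13]. The target $h_t$ is drawn from $p$, and each query has an independent fair coin, tossed once. The answer $ans(Q)$ is 1 if $h_t\in\mathcal H_Q^+$, is 0 if $h_t\in\mathcal H_Q^-$, and is the value of the coin otherwise. Answer 1 eliminates $\mathcal H_Q^-$, and answer 0 eliminates $\mathcal H_Q^+$.

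The hypotheses not yet eliminated are *alive* and form the version space $V$. The sets $V_Q^+,V_Q^-,V_Q^0$ are the intersections of the three blocks with $V$, and the first two are the *sides* of $Q$. During a session, $p$ denotes the current posterior. Given the history, the coins of the unasked queries are still independent, fair, and independent of $h_t$.

A query is a *discriminating query (DQ)* if both of its sides are nonempty. The DQs form the *region of uncertainty*. A session ends when this region is empty (cf. [15]; this is "clique stopping" in [8]).

The *conflict graph* $\Gamma_V$ joins two members of $V$ if some query has them on opposite sides. It is an induced subgraph of $\Gamma_{\mathcal H}$, and the session ends exactly when it has no edge. If $\Gamma_{\mathcal H}$ is complete, this means $V=\{h_t\}$.

A *strategy* chooses queries adaptively with full knowledge of the instance. OPT is the least expected number of queries of a strategy, and it is attained by a deterministic one. Asking arbitrary DQs ends every session within $n-1$ queries.

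**Example:** Let $p$ be uniform on $\{h_1,\dots,h_4\}$, and let $\mathcal U$ consist of $Q_1=[h_1\mid h_2]$, $Q_2=[h_1\mid\{h_3,h_4\}]$ and $Q_3=[h_2\mid\{h_3,h_4\}]$. All pairs except $\{h_3,h_4\}$ are in conflict. With probability $5/8$ we have $ans(Q_2)=0$, which eliminates $h_1$. Afterwards $Q_1$ is no longer a DQ, although $ans(Q_1)=1$ would still end the session. ∎

## 3 ANALYSIS OF ARBITRARY QUERY SELECTION MEASURES

We first define a class of learners that covers every partition-based measure. We then prove the two lower bounds, followed by the matching upper bounds.

**Learners and Rankings.** A measure affects a session only through the order it induces on partitions. We let the learner choose this order freely, in the spirit of adaptive priority algorithms [1].

**Definition 1.** A *learner* knows $\mathcal H$ and the prior, and is told when the session ends. It has two operations:

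1. It can *generate* a query. To do so, it submits a *ranking*, i.e. a linear order on all ordered three-part partitions of $\mathcal H$. It receives an unasked query of $\mathcal U$ whose partition comes first, together with that partition.
2. It can *ask* a query it has generated.

Its decisions may depend on the whole history and on random bits, and its running time is unrestricted.

**Definition 2.** A *QSM learner* asks every query immediately after generating it. It is *confined* if it always ranks the currently discriminating partitions first.

Selecting the best DQ by any measure of [13], with ties broken by a fixed or random order on partitions, is a confined QSM learner. This includes the parameterized measures, the reinforcement learning measures, and any rule for switching between measures. Generation stands for an exact scan of a pool, or for a synthesis procedure that always finds an optimal query.

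**QSMs Within the Region of Uncertainty.** As the example shows, an answer can push a useful query out of the region of uncertainty. The next construction arranges such effects in a Condorcet-type cycle, so that every ranking starts wrongly on one of three instances.

**Proposition 1.** *Let $n=3m+1$ with $m\ge5$. There are three instances with $O(n^2)$ queries and complete conflict graphs such that:*

1. *on each of them, a strategy asking only DQs needs at most 7 queries in expectation;*
2. *every confined QSM learner needs at least $n/21$ queries in expectation on one of them.*

*Proof.* Let $\mathcal H$ consist of $h_0$ and three disjoint blocks $D_0,D_1,D_2$ of size $m$, indexed modulo 3. Put $p(h_0)=1-1/n$ and spread the remaining probability evenly. Let $P$ contain the *pair queries* $[h\mid h']$ for all $h\ne h'$, and define
$$F_j=\{[D_{j+1}\mid d]:d\in D_j\},\qquad Z_j=[D_j\mid h_0],\qquad \mathcal U_j=P\cup F_{j+1}\cup F_j\cup\{Z_j\}.$$

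(1) On $\mathcal U_j$, ask queries from $F_{j+1}$ until one is answered 0, which eliminates $D_{j+2}$. Next ask queries from $F_j$ until one is answered 0, which eliminates $D_{j+1}$. Then ask $Z_j$. Each of these is a DQ when asked, because the hypothesis $d$ of the query that ends one phase is alive throughout the next. If a family runs out, or the session is not over after $Z_j$, finish with arbitrary DQs.

Given $h_t=h_0$, the expected cost is at most $2+2+1+2\cdot2^{-m}\cdot 3m\le6$. The other targets contribute at most $(n-1)/n$.

(2) Condition on $h_t=h_0$, on the learner's random bits, and on the coins of the pair queries. Run the learner on $\mathcal U_0\cup\mathcal U_1\cup\mathcal U_2$. If it asks only pair queries, it asks $n-1$ of them, and it behaves identically on each $\mathcal U_j$.

Otherwise, its first query $Q\notin P$ lies in $F_j\cup\{Z_j\}$ for some $j$. All queries up to and including $Q$ belong to $\mathcal U_j$. Each was ranked first in the union, so the run on $\mathcal U_j$ begins in the same way. There are two cases.

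- If $Q=Z_j$, the answer eliminates $D_j$, and no member of $F_j$ is ever a DQ again. Every query of the session then eliminates at most one member of $D_{j+1}$.
- If $Q\in F_j$, the answer eliminates $D_{j+1}$ with probability $1/2$. In that event no member of $F_{j+1}$ is ever a DQ again, and every query of the session eliminates at most one member of $D_{j+2}$.

All three blocks must be eliminated, so the run on $\mathcal U_j$ has length at least $m$ with probability at least $1/2$. The three expected costs therefore sum to at least $(1-1/n)\,m/2$. One of them is at least $(n-1)^2/(18n)\ge n/21$. ∎

Prop. 1 applies whether or not a measure satisfies the DPO. Since $n-1$ DQs always suffice, all confined QSM learners have worst-case ratio $\Theta(n)$. This holds even when they are compared only with strategies that ask DQs.

**QSMs Over the Whole Query Space.** The above instances exploit confinement. Without confinement a second obstacle remains: a partition does not show whether the hypotheses it would eliminate are the ones that keep the session going. We prove the resulting bound for all learners.

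**Proposition 2.** *There is an absolute constant $c_0$ with the following property. Let $k,G$ be integers with $1\le k\le G\le\min\{n/16,\ nk/\log n\}$. For every learner there is an instance with $n$ equally probable hypotheses such that:*

1. *a strategy asking only DQs needs at most $c_0k$ queries in expectation;*
2. *with probability at least $1/2$, the learner generates more than $G$ queries or asks more than $nk/(8G)$ queries.*

*In particular, for $1\le k\le n/256$, every QSM learner asks at least $\sqrt{nk}/32$ queries in expectation on some instance with $\mathrm{OPT}\le c_0k$.*

*Proof.* Put $N=\lceil G/k\rceil\le 2G/k$. For $C\subseteq\mathcal H$ define
$$\mathcal U_C=\{[c\mid B]:\ c\in C,\ B\subseteq\mathcal H\setminus\{c\},\ 1\le|B|\le N\}.$$
The session continues as long as $|V|\ge2$ and $V\cap C\neq\emptyset$. We show that (1) holds whenever $|C|\le128G$, and that (2) holds for some such $C$.

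(1) Let $r=|V\cap C|$. While $r\ge2$, toss a coin to choose $b=\min\{N,r-1\}$ or $b=\min\{N,\lfloor r/2\rfloor\}$. Draw a uniformly random $b$-subset $B$ of $V\cap C$, pick $c\in (V\cap C)\setminus B$, and ask $[c\mid B]$. Once $V\cap C=\{c\}$, ask queries $[c\mid B]$ with $B\subseteq V\setminus\{c\}$ as large as allowed, until the session ends.

Suppose $h_t\notin C$. Each query of the first phase eliminates $\min\{N,r-1\}$ members of $C$ with probability at least $1/4$. Each query of the second phase eliminates $c$ with probability at least $1/2$. The expected cost is at most $4(|C|/N+1)+2$.

Suppose $h_t\in C$. In the first phase, the second value of $b$ is chosen with probability $1/2$. The set $B$ then misses $h_t$ with probability at least $1/2$, and if so it is eliminated with probability at least $1/2$. The phase ends after at most $|C|/N+\log n+1$ such events. In the second phase $c=h_t$, so at most $n/N+1$ queries are asked.

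The case $h_t\in C$ has probability $|C|/n$. Hence the expected cost is
$$O\!\left(1+\frac{|C|}{N}+\frac{|C|\log n}{n}\right)=O(k).$$

(2) Put each hypothesis into $C$ with probability $\rho=16G/n$, independently of each other and of the target and coins. Simulate the learner, always telling it that the session continues, until it is about to exceed one of the two budgets.

Membership in $C$ is exposed only when needed. To serve a generation request, go down the ranking. At each unasked partition $[c\mid B]$ with $1\le|B|\le N$, check whether $c\in C$, and return this query if so. If the ranking is exhausted, stop the simulation; all hypotheses have then been exposed.

A request ends at the latest when a newly exposed hypothesis lies in $C$. It therefore exposes at most $1/\rho$ new hypotheses in expectation. All requests together expose at most $G/\rho=n/16$ in expectation, and at most $n/4$ with probability at least $3/4$. The sets $B$ of the asked queries contain at most $N\cdot nk/(8G)\le n/4$ hypotheses in total.

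Let $W$ be the set of hypotheses that are unexposed and lie in no asked $B$. Then $|W|\ge n/2$ with probability at least $3/4$. The members of $W$ made no prediction on any asked query, so they are alive. Given the simulation, they still belong to $C$ independently with probability $\rho$. If $|W|\ge n/2$, then $W\cap C=\emptyset$ has probability at most $e^{-\rho n/2}\le e^{-8}$.

If $|W|\ge n/2$ and $W\cap C\ne\emptyset$, the session has indeed not ended. The simulation then agrees with the real run, and the learner exceeds a budget. By Markov's inequality, $\Pr[|C|>128G]\le1/8$. So with probability at least $3/4-e^{-8}-1/8>1/2$, we have $|C|\le128G$ and the learner exceeds a budget. Averaging yields a fixed $C$ as required.

For the last claim take $G=\lfloor\sqrt{nk}/16\rfloor$, which satisfies the assumptions. Since $nk/(8G)\ge G$, a QSM learner asks at least $G+1>\sqrt{nk}/16$ queries with probability at least $1/2$. ∎

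**An Optimal Mixture of QSMs.** We use three measures from [13]. Let $x_Q(h)$ be $1$, $-1$ or $0$ for $h$ in $V_Q^+$, $V_Q^-$ or $V_Q^0$, respectively. The measures can be written as
$$\begin{aligned}
\mathsf{EMCa}(Q)&=\tfrac12\operatorname{Var}_p(x_Q) &&\text{(maximized)},\\
\mathsf{EMCb}(Q)&=p(ans(Q){=}1)\,|V_Q^-|+p(ans(Q){=}0)\,|V_Q^+| &&\text{(maximized)},\\
\mathsf{SPL}(Q)&=|V|-2\min\{|V_Q^+|,|V_Q^-|\} &&\text{(minimized)}.
\end{aligned}$$
Thus $\mathsf{EMCb}$ is the expected number of eliminated hypotheses, and $\mathsf{SPL}$ selects a DQ whenever one exists.

**Definition 3.** In each round, the QSM learner $\mathsf{MIX}$ draws one of these three measures uniformly at random. It asks a query that optimizes this measure among *all* unasked queries.

For the analysis, let $\delta(Q)=1-\max\{p(V_Q^+),p(V_Q^-),p(V_Q^0)\}$. Then
$$\delta(Q)/2\le\operatorname{Var}_p(x_Q)\le4\delta(Q).\tag{1}$$
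The first inequality holds because two independent copies of $x_Q$ differ with probability at least $\delta(Q)$. The second holds because $x_Q$ deviates from its most likely value with probability $\delta(Q)$, and by at most 2.

**Example (cont'd):** Initially, $x_{Q_2}$ takes the values $1,0,-1,-1$. So $\delta(Q_2)=1/2$, $\mathsf{EMCa}(Q_2)=11/32$, $\mathsf{EMCb}(Q_2)=11/8$ and $\mathsf{SPL}(Q_2)=2$. ∎

A query with large $\delta$ concentrates the posterior:

**Proposition 3.** *In expectation, asking $Q$ lowers $\Phi=\sum_{h\in V}\sqrt{p(h)}$ by at least $\sqrt{\delta(Q)}/32$, and lowers the entropy of $p$, in nats, by at least $\delta(Q)/4$.*

*Proof.* Let $\mu$ be the mean of $x_Q$. Let $\lambda$ be the distribution of the answer, and $\lambda_h$ its distribution given $h_t=h$. Their total variation distance is $\Delta_h=|x_Q(h)-\mu|/2$. By Pinsker's inequality and (1), the expected entropy decrease is
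$$\sum_h p(h)\,\mathrm{KL}(\lambda_h\|\lambda)\ge2\sum_hp(h)\Delta_h^2=\tfrac12\operatorname{Var}_p(x_Q)\ge\delta(Q)/4.$$
By Bayes' rule, the expected new value of $\sqrt{p(h)}$ is
$$\sqrt{p(h)}\sum_a\sqrt{\lambda(a)\lambda_h(a)}\le\sqrt{p(h)}\,\bigl(1-\Delta_h^2/2\bigr).$$
At most one of $1,0,-1$ has distance less than $1/2$ from $\mu$. Hence the hypotheses with $\Delta_h\ge1/4$ have total probability at least $\delta(Q)$, and their values $\sqrt{p(h)}$ sum to at least $\sqrt{\delta(Q)}$. ∎

Fix an optimal deterministic strategy $\pi$. Let $L$ be the number of queries that $\pi$ asks when run from the start with the same target and coins as the learner, so that $\mathbb E L=\mathrm{OPT}$. Call a history of the learner *$k$-good* if $\Pr[L\le k\mid\text{history}]\ge1/2$. The conditional probability of $L>k$ is a martingale, so Doob's inequality gives
$$\Pr[\text{some history of the session is not $k$-good}]\le2\Pr[L>k].\tag{2}$$

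If no query has large $\delta$, a few likely answers resolve all conflicts. The proof adapts the majority-path argument of [11] to incomplete hypotheses.

**Proposition 4.** *Let $k\ge1$ be an integer. Suppose the history is $k$-good and $\delta(Q)\le1/(4k)$ for all unasked $Q$. Call a side of an unasked query* likely *if the answer eliminating it has probability at least $3/8$. Then, with conditional probability at least $1/4$, some union of at most $k$ likely sides is a vertex cover of $\Gamma_V$ and does not contain $h_t$.*

*Proof.* Fix a most probable block of each unasked query, and define a surrogate oracle as follows. On asked queries, it repeats the recorded answer. On an unasked query, it answers as it would if the target lay in the fixed block, i.e. with 1, with 0, or with the query's coin. Each such answer has probability at least $\frac34\cdot\frac12$ under the true oracle.

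Run $\pi$ against the surrogate for at most $k$ steps. Given the history, this run depends only on coins of unasked queries, so it is independent of $h_t$. By a union bound, with probability at least $3/4$ the target lies in the fixed block of every unasked query of the run. In that case the run coincides with the true run of $\pi$ for these steps.

With probability at least $1/4$, this happens and also $L\le k$. The hypotheses eliminated by $\pi$ then cover all edges of $\Gamma_{\mathcal H}$ and do not include $h_t$. Recorded answers eliminate no member of $V$. So the members of $V$ eliminated by $\pi$ form a union of at most $k$ likely sides. ∎

We will repeatedly use the following *counting principle*. Suppose a quantity in $[0,A]$ never increases in conditional expectation. Suppose also that it decreases by at least $\varepsilon$ in conditional expectation in each round of a certain type, where the type is determined by the history. Then, from any stopping time on, the expected number of such rounds is at most $A/\varepsilon$.

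**Proposition 5.** *On every instance, $\mathsf{MIX}$ asks $O(\sqrt{n\cdot\mathrm{OPT}})$ queries in expectation.*

*Proof.* Assume $\Gamma_{\mathcal H}$ has an edge, so $L\ge1$. Fix an integer $k\ge1$ and put $s=\sqrt{n/k}$. We divide the rounds that start from a $k$-good history into three types.

*(a) Some unasked query has $\delta>1/(4k)$.* By (1), the $\mathsf{EMCa}$-optimal query has $\delta>1/(32k)$. This measure is drawn with probability $1/3$, so by Prop. 3, $\Phi$ falls by $\Omega(1/\sqrt k)$ in expectation. Since $\Phi\le\sqrt n$, the expected number of these rounds is $O(\sqrt{nk})$.

*(b) Not (a), and some unasked query has $\mathsf{EMCb}>s$.* Then $|V|$ falls by at least $s/3$ in expectation. The expected number of these rounds is at most $3n/s=3\sqrt{nk}$.

*(c) Neither (a) nor (b).* Now every likely side has at most $8s/3$ members. Let $\tau$ be the least size of a vertex cover of $\Gamma_V$ that does not contain $h_t$, and let $M=\lfloor8ks/3\rfloor$. The quantity $\tau$ never increases during a session. By Prop. 4, $\tau\le M$ with conditional probability at least $1/4$.

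Condition also on a target for which $\tau\le M$, and fix a cover $S$ attaining $\tau$. We argue as in Pitt's vertex cover algorithm [12]. With probability $1/3$, $\mathsf{SPL}$ is drawn and a DQ is asked. Its two sides are completely joined in $\Gamma_V$, so one of them is contained in $S$. That side is nonempty and misses $h_t$. It is therefore eliminated with probability at least $1/2$, which lowers $\tau$.

Hence $\min\{\tau,M\}$ falls by at least $1/24$ in expectation. The expected number of rounds of type (c) is at most $24M\le64\sqrt{nk}$.

Altogether, from any stopping time on, at most $\beta\sqrt{nk}$ rounds start from a $k$-good history in expectation, where $\beta$ is an absolute constant. This holds for every $k$, because $\mathsf{MIX}$ does not depend on $k$.

Let $\sigma_j$ be the first time at which the history is not $2^j$-good or the session is over. These times are nondecreasing in $j$, and for $2^j\ge|\mathcal U|$ they equal the end of the session. The rounds from $\sigma_j$ until just before $\sigma_{j+1}$ start from $2^{j+1}$-good histories. By (2), such rounds exist with probability at most $2\Pr[L>2^j]$. The expected length of the session is therefore at most
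$$\beta\sqrt n\,\Bigl(1+2\sum_{j\ge0}2^{(j+1)/2}\Pr[L>2^j]\Bigr)=O\bigl(\sqrt n\;\mathbb E\sqrt L\bigr)=O\bigl(\sqrt{n\cdot\mathrm{OPT}}\bigr),$$
where the last step is Jensen's inequality. ∎

We may assume $c_0\ge256$ and apply Prop. 2 with $\lfloor k/c_0\rfloor$ in place of $k$. Together with Prop. 5, this shows that for all $c_0\le k\le n$, **the best guarantee of any QSM learner on instances with $\mathrm{OPT}\le k$ is $\Theta(\sqrt{nk})$**. In particular, the best worst-case ratio is $\Theta(\sqrt n)$. None of the three measures in $\mathsf{MIX}$ satisfies the DPO [13, Tab. 2].

**Generated Versus Asked Queries.** A learner can get below $\sqrt{nk}$ only by generating queries that it does not ask. The next result shows that Prop. 2 gives the right rate of exchange. The learner uses the extra queries to sample conflicts. Scoring queries by resolved conflicts goes back to [6], and the sampling step is a standard $\varepsilon$-net argument [7].

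**Proposition 6.** *For all integers $k,s\ge1$ there is a learner with the following property. On every instance with $\mathrm{OPT}\le k$, with probability at least $0.9$, it ends the session after asking $O(n/s+k\log^2n)$ queries and generating $O(n/s+ks\log^4n)$ queries.*

*Proof.* One generation yields a uniformly random edge of $\Gamma_V$. To see this, order the pairs from $V$ at random, and rank each partition by the earliest pair that it places on opposite sides. Partitions without such a pair come last. The earliest pair separated by the returned query is then the earliest edge of $\Gamma_V$.

Put $K=100k$ and $\Lambda=\lceil c_1K\log^2n\rceil$ for a large absolute constant $c_1$. Put $\ell=\lceil\Lambda s\log(n+1)\rceil+\Lambda$.

The learner works in epochs. At the start of an epoch it stores the posterior as $q$. The epoch is *interrupted*, and a new one begins, as soon as the posterior has total variation distance more than $1/8$ from $q$. Unless interrupted, an epoch runs through two stages.

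- *Stage 1.* While some unasked query has an answer that has probability at least $1/4$ under $q$ and would eliminate more than $s$ members of $V$, ask such a query.
- *Stage 2.* Draw $\ell$ independent random edges of $\Gamma_V$, and let $E$ be the set of edges drawn. Repeat the following while some edge of $E$ has both ends alive. If some unasked query has $\delta>1/(4K)$, ask it. Otherwise, ask a query that maximizes the expected number of surviving edges of $E$ that it destroys.

All these conditions depend only on partitions. At most two generations are needed per asked query, plus $\ell+1$ per epoch.

Call a sample $E$ *reliable* if every set of at most $\Lambda s$ hypotheses that covers $E$ covers at least half the edges of the graph from which $E$ was drawn. By a union bound, a sample is unreliable with probability at most $(n+1)^{\Lambda s}2^{-\ell}\le2^{-\Lambda}$.

For the analysis, cut off the run at the first of three events: a history that is not $K$-good, an unreliable sample, or the $\Lambda$-th query asked in Stage 2, counted over all epochs. By (2) and Markov's inequality, the first event has probability at most $0.02$. At most $\Lambda$ samples are drawn, so the second has probability at most $\Lambda2^{-\Lambda}\le0.01$. All counts below refer to the truncated run.

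*Queries in Stage 1.* The answer in question has current probability at least $1/4-1/8$. By the counting principle for $|V|$, there are at most $8n/s$ such queries in expectation.

*Interrupted epochs.* Let $q'$ be the posterior at the end of an epoch. Given the start of the epoch, $\mathbb Eq'=q$, so the expected entropy decrease over the epoch is $\mathbb E\,\mathrm{KL}(q'\|q)$. By Pinsker's inequality, this is at least $1/32$ times the probability of interruption. So at most $32\ln n$ epochs are interrupted in expectation.

*Other completed epochs.* After Stage 1, any answer that eliminates more than $s$ hypotheses has probability below $1/4$ under $q$. The hypotheses contradicting such an answer have $q$-mass above $1/2$, so receiving it interrupts the epoch. In an uninterrupted epoch, Stage 2 therefore eliminates at most $\Lambda s$ hypotheses. They cover $E$, so by reliability the number of edges of $\Gamma_V$ at least halves. This can happen at most $2\log n$ times. The expected total number of epochs is thus $O(\log n)$.

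*Queries in Stage 2.* By Prop. 3, at most $16K\ln n$ of them have $\delta>1/(4K)$ in expectation. In the remaining rounds, Prop. 4 provides at most $K$ likely sides that cover $\Gamma_V$. One of these sides covers a fraction at least $1/K$ of the $e$ surviving edges of $E$. So the asked query destroys a fraction at least $3/(8K)$ of them in expectation.

The harmonic number $\sum_{i\le e}1/i$ is at most $1+2\ln n$ and falls by at least the destroyed fraction. Hence each epoch has $O(K\log n)$ of these rounds in expectation.

In total, Stage 2 has $O(K\log^2n)$ queries in expectation, with a constant independent of $c_1$. For large $c_1$, the third cut-off event therefore has probability at most $0.01$. By Markov's inequality, the numbers of Stage 1 queries and of epochs each exceed 100 times their bounds with probability at most $0.01$. Outside these five events, the session ends within the stated budgets, because $\ell=O(ks\log^3n)$. ∎

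For $\sqrt{nk}\le G\le n$, take $s=\lceil G/k\rceil$. The learner then generates $O(G\log^4n)$ queries and asks $O((nk/G)\log^2n)$, which matches Prop. 2 up to polylogarithmic factors.

## 4 CONCLUSIONS

With incomplete hypotheses, the partition of a query is not enough for near-optimal selection. Within the region of uncertainty, every QSM has worst-case ratio $\Theta(n)$, however well it complies with the DPO. Admitting non-discriminating queries lowers the best ratio to $\Theta(\sqrt n)$, and a mixture of existing measures already attains it. Further savings require generating additional queries, and the product of generated and asked queries is then about $n\cdot\mathrm{OPT}$.

These are worst-case statements. The instances of Prop. 1 have small pools and pairwise distinguishable hypotheses. Those of Prop. 2 have a uniform prior, but they contain indistinguishable hypotheses and their query spaces can be superpolynomial, as in query synthesis. We leave open the best ratio of unconfined QSMs on pools of polynomial size.
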